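# A Sharp Threshold for Learning Graphical Models from Non-Negative Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical models on the non-negative orthant are commonly fitted by generalized score matching, which avoids their normalizing constants. For truncated Gaussian models with $m$ variables and degree $d$, Yu, Drton and Shojaie (2019) proved consistency from order $d^2\log m$ observations. Their result assumes irrepresentability and involves constants that depend on the unknown distribution. We show that an explicit one-step correction removes the irrepresentability condition and the factor $d^2$, and that it applies to all pairwise interaction power models. We then determine the minimax sample size for truncated Gaussian models in terms of the parameters alone. When the eigenvalues of the interaction matrix lie in $[1-r,1+r]$, its order is $\log m$ for $r<2\sqrt{d-1}/d$, $\log^5 m$ at equality, and $m^{2\gamma}$ above, with an explicit $\gamma\in(0,1)$. The corrected estimator is optimal up to constants in all three regimes.

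## 1. Introduction

Score matching (Hyvärinen, 2005) fits a density through the gradient of its logarithm, so that normalizing constants play no role. For data on $\mathbb R_+^m=(0,\infty)^m$, the gradients have to be damped near the boundary. Hyvärinen (2007) gave the $j$-th coordinate the weight $x_j^2$. Yu et al. (2019) allowed a general weight $h(x_j)$ and showed the benefit of choosing it bounded.

Their main application is to *pairwise interaction power models*, whose densities are proportional to

$$\exp\Big\{-\frac1{2a}{\boldsymbol x^a}^{\top}\mathbf K\boldsymbol x^a+\boldsymbol\eta^\top\frac{\boldsymbol x^b-\mathbf 1}{b}\Big\},\qquad \boldsymbol x\in\mathbb R_+^m. \tag{1}$$

The exponents $a>0$ and $0\le b<2a$ are known, and $(x^b-1)/b$ means $\log x$ when $b=0$. Throughout, $\mathbf K=[\kappa_{jk}]$ is symmetric and strictly co-positive, and $\eta_j>-1$ if $b=0$. The off-diagonal support of $\mathbf K$ is the conditional independence graph. The family includes truncated Gaussian graphical models (GGMs, $a=b=1$), the square root models of Inouye et al. (2016) ($a=b=1/2$), and gamma models ($a=1/2$, $b=0$).

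The main results of Yu et al. (2019, Theorems 16 and 17) concern truncated GGMs and sharpen those of Lin et al. (2016). They assume that the population Hessian of the loss is irrepresentable with parameter $\alpha$, and they give an entrywise error of order $\sqrt{\log m/n}$ when

$$n\gtrsim c_{\boldsymbol\Gamma}^2\,c_{\boldsymbol X}^4\,\alpha^{-2}\,d^2\log m. \tag{2}$$

Here $c_{\boldsymbol\Gamma}$ is a norm of an inverted block of the Hessian, and $c_{\boldsymbol X}\asymp\max_j\{(\mathbf K^{-1})_{jj}^{1/2}+\mathbb EX_j\}$. The error bound also involves the largest absolute row sum $c_{\boldsymbol\Psi}$ of $(\mathbf K,\boldsymbol\eta)$.

Later work has extended the method in several directions. Yu et al. (2022) treat general domains and exponents, with an additional dimension-dependent factor on unbounded domains. Schwank et al. (2025) treat contaminated data. Both retain irrepresentability. Yu, Gupta and Kolar (2020) debias the estimator, assuming that the inverse Hessian is sparse or has columns of bounded $\ell_1$ norm. Smedira et al. (2026) analyze $\ell_1$-constrained score matching for polynomial families, with sample sizes polynomial in the dimension. The likelihood method of Bhattacharyya et al. (2021) needs the truncation set to have mass bounded below, whereas the mass of an orthant can be exponentially small.

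These results leave two questions. Are the conditions on the Hessian needed? And since the constants in (2) cannot be read off from $(\mathbf K,\boldsymbol\eta)$, do $O(\log m)$ observations suffice whenever $\mathbf K$ is sparse and well conditioned, as they do without truncation?

The answer to both is no. Theorem 3 gives entrywise error bounds and support recovery for all models (1), with no condition on the Hessian or the degree. Our main result, Theorem 8, finds the exact order of the minimax sample size for truncated GGMs with given degree and spectral bounds. It is logarithmic below an explicit threshold and polynomial above it. For example, at degree 17 and condition number 9, order $m$ observations are necessary and sufficient, even for centered models with edges of constant strength.

The polynomial regime arises from entropic repulsion, the tendency of a Gaussian field to rise when it is conditioned to be positive (Bolthausen et al., 1995; Fels et al., 2024). On a tree, the rise can be amplified from each level to the next. A very large variable can in turn press a neighbor against zero, and the other edges of that neighbor then become hard to detect.

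Section 2 collects the identities behind the method, and Section 3 defines the estimator. Section 4 states the results, and Section 5 discusses what remains open. The proofs are in Appendix A, and the standard facts they use are in Appendix B.

### 1.1 Notation

We assume $m\ge2$ and observe $n$ i.i.d. copies of $\boldsymbol X$. The sample mean of a random variable $\xi$ is $\mathbb P_n\xi$, and $|\xi|_n=(\mathbb P_n\xi^2)^{1/2}$. We write $\|\xi\|_p=(\mathbb E|\xi|^p)^{1/p}$ and $\|\xi\|_{\psi_s}=\sup_{p\ge1}p^{-1/s}\|\xi\|_p$. For a vector, $\|\cdot\|_1$ is the $\ell_1$ norm. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry. Positive constants $C,c$ may change from line to line and never depend on $m$ or $n$.

## 2. Score Matching for Power Models

### 2.1 A Change of Variables

Put

$$Y_j=X_j^a/\sqrt a,\qquad \nu=1/a,\qquad \beta=b/a\in[0,2),\qquad \zeta_j=a^{\beta/2-1}\eta_j.$$

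The density of $\boldsymbol Y$ is $p_0=e^{-V}$, where

$$\partial_jV(\boldsymbol y)=(\mathbf K\boldsymbol y)_j-\zeta_jy_j^{\beta-1}-(\nu-1)/y_j. \tag{3}$$

For truncated GGMs, $\boldsymbol Y=\boldsymbol X$. Centered models, those with $\boldsymbol\eta=\mathbf 0$, do not depend on $b$.

### 2.2 First- and Second-Order Identities

Let $w(y)=y/(1+y)$, and abbreviate $w(y_j)$, $w'(y_j)$, $w''(y_j)$ by $w_j,w_j',w_j''$. Functions of $\boldsymbol y$ are evaluated at $\boldsymbol Y$ inside expectations. Define

$$U_k=w_k\,\partial_kV,\qquad Z_{jk}=U_k-(1+1_{\{j=k\}})w_k',\qquad \mathcal A_{jk}f=w_jfZ_{jk}-w_jw_k\,\partial_kf,$$

$$T_{jk}=1_{\{j=k\}}\big\{2w_j'^2-2w_jw_j''+(\nu-1)w_j^2/y_j^2\big\},\qquad G_{jk}=Z_{jk}Z_{kj}-T_{jk}-\kappa_{jk}w_jw_k.$$

The function $T_{jk}$ is known and bounded. We call a pair $(j,k)$ *admissible* if $j\ne k$ or $b=a$. Thus all pairs are admissible for truncated GGMs. Let $\mathcal T$ be the set of polynomials in the functions $y_l$, $y_l^\beta$ and $1/(1+y_l)$, $l\le m$.

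**Lemma 1.** *For every $g\in\mathcal T$ and every $k$,*

$$\mathbb E[(U_k-w_k')g]=\mathbb E[w_k\,\partial_kg]. \tag{4}$$

*Moreover, $\mathbb E\mathcal A_{jk}f=0$ whenever $w_jf\in\mathcal T$, and $\mathbb EG_{jk}=0$ for admissible pairs.*

The identity $\mathbb E\mathcal A_{jj}f=0$ underlies generalized score matching with $h=w^2$. The identity $\mathbb EG_{jk}=0$ expresses $\kappa_{jk}$ through the two scores at $j$ and $k$, and it supplies our correction.

## 3. Corrected Generalized Score Matching

Let $\boldsymbol F_j$ be the vector of features $F_{jl}=y_l$, $l=1,\dots,m$, together with $F_{j0}=y_j^{\beta-1}$ if $b\ne a$.

**Definition 2.** Fix $R\ge1$. For each $j$, let $\hat f_j$, with coefficients $\hat{\boldsymbol\theta}_j$, be any minimizer of

$$\mathbb P_n\big[\tfrac12w_j^2f^2-\partial_j(w_j^2f)\big]\quad\text{over}\quad f=c_0+\boldsymbol\theta^\top\boldsymbol F_j-\frac{\nu-1}{y_j},\quad c_0\in\mathbb R,\ \ \|\boldsymbol\theta\|_1\le R. \tag{5}$$

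Set $\hat Z_{jk}=w_k\hat f_k-(1+1_{\{j=k\}})w_k'$ and $\hat\omega_{jk}=\mathbb P_n[w_jw_k]$. For admissible pairs, the *corrected estimator* and its thresholded version at level $\lambda$ are

$$\tilde\kappa_{jk}=\hat\theta_{jk}+\hat\theta_{kj}-\frac{\mathbb P_n[\hat Z_{jk}\hat Z_{kj}-T_{jk}]}{\hat\omega_{jk}},\qquad \hat\kappa_{jk}=\tilde\kappa_{jk}\,1_{\{\hat\omega_{jk}|\tilde\kappa_{jk}|>\lambda\}}. \tag{6}$$

The objective in (5) is the $j$-th term of the loss of Yu et al. (2019), applied to $\boldsymbol Y$ with $h=w^2$. Each problem is a convex quadratic program. A solution always exists, because $\boldsymbol\theta$ ranges over a compact set and the coefficient of $c_0^2$ is positive. No amplification of the diagonal is needed.

For untruncated Gaussian data and $w\equiv1$, formula (6) becomes the de-sparsified estimator of Janková and van de Geer (2017). See also Liu (2013) and Ren et al. (2015). Lemma 1 allows the same form of correction on the orthant, without estimating an inverse Hessian.

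## 4. Theory for Graphical Models

### 4.1 Theory for Pairwise Interaction Models

Suppose that $M$ and the radius $R$ satisfy, for all $j$,

$$\kappa_{jj}+|\zeta_j|1_{\{b\ne a\}}\le M,\qquad \sum_l|\kappa_{jl}|+|\zeta_j|1_{\{b\ne a\}}\le R. \tag{7}$$

Let $\sigma=\max\{1,\max_j\|Y_j-\mathbb EY_j\|_{\psi_2}\}$, which is finite for every model (1). Let $\rho_j\in(0,1)$ be the lower quartile of $w(Y_j)$, and put $\rho=\min_j\rho_j$. The number $\rho_j$ is small only if $Y_j$ is often close to zero.

**Theorem 3.** *Assume (7). There is $C=C(a,M)$ with the following property. If $\tau>3$,*

$$n\ge CR^2\sigma^2\rho^{-4}\,\tau\log m\qquad\text{and}\qquad\lambda\ge CR\sigma\sqrt{\tau\log m/n},$$

*then with probability at least $1-m^{3-\tau}$ the following hold for all admissible pairs.*

*(a) We have $\hat\kappa_{jk}=0$ whenever $\kappa_{jk}=0$, and*

$$|\tilde\kappa_{jk}-\kappa_{jk}|\le\frac{4\lambda}{\rho_j\rho_k},\qquad|\hat\kappa_{jk}-\kappa_{jk}|\le\frac{8\lambda}{\rho_j\rho_k}.$$

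*(b) If $|\kappa_{jk}|>8\lambda/(\rho_j\rho_k)$, then $\hat\kappa_{jk}$ has the sign of $\kappa_{jk}$.*

When $b=a$ and the graph has degree at most $d$, part (a) bounds the spectral and Frobenius norms of $\hat{\mathbf K}-\mathbf K$ by $8\lambda\rho^{-2}(d+1)$ and $8\lambda\rho^{-2}\sqrt{(d+1)m}$. The next result relates $\rho$ and $\sigma$ to more familiar quantities.

**Proposition 4.** *(a) Suppose $\kappa_{jj}\le M$ and $\eta_j\ge\eta_-$, where $\eta_->-1$ if $b=0$. Then*

$$\rho_j^{-1}\le C(a,b,M,\eta_-)\Big(1+\sum_{l\ne j}\max(\kappa_{jl},0)\,\mathbb EY_l\Big).$$

*(b) If $b=a\le1$ and $\mathbf K$ is positive definite, then, with a universal $C$,*

$$\sigma^2\le C\max\{1,\max_j(\mathbf K^{-1})_{jj}\},\qquad \|w_j\|_{16}\le C\rho_j,\qquad\|Y_j-\mathbb EY_j\|_4\le C\sigma\rho_j.$$

Consider a truncated GGM for which $c_{\boldsymbol\Psi}$ and $c_{\boldsymbol X}$ are bounded. Then $M$, $R$, $\sigma$ and $1/\rho$ can all be taken bounded. Theorem 3 therefore yields the conclusions of Yu et al. (2019) about $\mathbf K$, with (2) replaced by $n\gtrsim\log m$ and with no reference to $\alpha$ or $c_{\boldsymbol\Gamma}$.

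Their Remark 18 suggests that the deterioration of (2) for large means might be avoidable. For the corrected estimator it is: by Proposition 4(b), the mean enters Theorem 3 only through the $\rho_j$.

**Remark 5.** In the setting of Proposition 4(b), the factor $1/(\rho_j\rho_k)$ reflects the Fisher information. For $j\neq k$, tilting $p_0$ by $\exp\{-t(y_j-\mathbb EY_j)(y_k-\mathbb EY_k)\}$ stays within (1) for small $t$ and adds $t$ to $\kappa_{jk}$. The information at $t=0$ is at most $C\sigma^4\rho_j^2\rho_k^2$, by the Cauchy–Schwarz inequality.

### 4.2 The Minimax Sample Size for Truncated GGMs

We now make assumptions on the parameters only.

**Definition 6.** Fix $d\ge3$, $r\in(0,1)$, and a compact interval $I\ni0$, with $I\subset(-1,\infty)$ if $b=0$. Let $\mathcal M$ consist of the models (1) in which the graph has degree at most $d$, the eigenvalues of $\mathbf K$ lie in $[1-r,1+r]$, and $\boldsymbol\eta\in I^m$. Let $\mathcal M_\kappa\subset\mathcal M$ require in addition that $|\kappa_{jk}|\ge\kappa$ on every edge. Define

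$$q=\frac{1-\sqrt{1-r^2}}r,\qquad\Lambda=(d-1)q^2,\qquad\gamma=\frac{\log\Lambda}{\log(d-1)},\qquad\kappa_*=\frac r{2\sqrt{d-1}}.$$

Any fixed positive spectral interval takes this form after rescaling the data. The choice $I=\{0\}$ gives the centered models. Since $r=2q/(1+q^2)$,

$$\Lambda<1\quad\Longleftrightarrow\quad r<\frac{2\sqrt{d-1}}d.$$

From here on we use $R=1+r\sqrt{d+1}+a^{\beta/2-1}\max_{\eta\in I}|\eta|$, which satisfies (7) on $\mathcal M$. Constants may depend on $a,b,d,r,I$.

**Proposition 7.** *Let $\Phi(x)$ equal $1$, $\{\log(ex)\}^{2/(2-\beta)}$ or $x^\gamma$ according as $\Lambda<1$, $\Lambda=1$ or $\Lambda>1$. For every model in $\mathcal M$ and every non-empty set $S$ of nodes,*

$$\frac1{|S|}\sum_{j\in S}\mathbb EY_j^2\le C\,\Phi(m/|S|),\qquad\max_j\|Y_j\|_{\psi_2}^2\le C\,\Phi(m).$$

*If $\Lambda\le\Lambda_0<1$, then $C$ depends on $(d,r)$ only through $\Lambda_0$.*

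The proof combines (4) with the exponential weights of Combes and Thomas (1973). The number $q$ is the decay rate for inverses of band matrices found by Demko et al. (1984). On lattices, moment bounds that are uniform in the volume go back to Ruelle (1976).

**Theorem 8.** *Let $b=a\le1$, which covers truncated GGMs and square root models. Put*

$$N_m=\begin{cases}\log m,& r<2\sqrt{d-1}/d,\\ \log^5m,& r=2\sqrt{d-1}/d,\\ m^{2\gamma},& r>2\sqrt{d-1}/d.\end{cases}$$

*(a) For each $\delta\in(0,1)$ there is $C$ such that, for $m\ge C$ and $n\ge CN_m$,*

$$\sup_{\mathcal M}\ \mathbb P\Big(\|\tilde{\mathbf K}-\mathbf K\|_\infty>C\sqrt{N_m/n}\Big)\le\delta.$$

*(b) In the middle case, assume $\max I>0$. There is $c>0$ such that the following holds for $m\ge1/c$, $0<\kappa\le\kappa_*$ and $n\le cN_m/\kappa^2$. Every estimator of the graph is wrong with probability at least $3/8$ under some model in $\mathcal M_\kappa$. Every estimator of $\mathbf K$ has an off-diagonal error of at least $\kappa/2$ with probability at least $3/8$ under some model in $\mathcal M_\kappa$.*

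By (a), keeping the pairs with $|\tilde\kappa_{jk}|>\kappa/2$ recovers the graph on $\mathcal M_\kappa$ once $n\ge CN_m/\kappa^2$. The minimax sample size for graph recovery is thus of exact order $N_m/\kappa^2$, and the minimax entrywise rate is $\sqrt{N_m/n}$.

Without truncation, the rate over the same matrices is $\sqrt{\log m/n}$ for all fixed $d$ and $r$ (Ren et al., 2015). Truncated and untruncated models therefore have the same order of sample complexity exactly when $\Lambda<1$. As $r\to1$, the exponent $2\gamma$ tends to 2. This does not contradict (2), because $c_{\boldsymbol X}\asymp m^{\gamma/2}$ in the models we construct for $\Lambda>1$.

### 4.3 Other Power Models

For general $a$ and $b$, the density of $\boldsymbol Y$ need not be log-concave. Above the threshold we then use a *sparse variant* of Definition 2. In it, the full vector $(c_0,\boldsymbol\theta)$ in (5) has $\ell_1$ norm at most $R$ and at most $d+2$ non-zero entries. It can be computed by searching over $m^{O(d)}$ supports.

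**Theorem 9.** *Let $a>0$ and $0\le b<2a$. The following hold uniformly over $\mathcal M$, with maxima taken over admissible pairs.*

*(a) Suppose $\Lambda\le\Lambda_0<1$. There is $C=C(a,b,I,\Lambda_0)$, not depending on $d$, such that for $\tau>3$ and $n\ge C\tau\log m$,*

$$\max|\tilde\kappa_{jk}-\kappa_{jk}|\le C\sqrt{\tau\log m/n}$$

*with probability at least $1-m^{3-\tau}$. The lower bound in Theorem 8(b) also holds.*

*(b) Suppose $\Lambda>1$. For $n\ge Cm^{2\gamma}\log m$, the sparse variant satisfies*

$$\max|\tilde\kappa_{jk}-\kappa_{jk}|\le Cm^\gamma\sqrt{\log^3m/n}$$

*with probability at least $1-1/m$. If $a\le1$, the lower bound in Theorem 8(b) also holds.*

In particular, the threshold and the exponent $2\gamma$ are the same for all power models with $a\le1$, including gamma models.

## 5. Discussion

After a one-step correction, generalized score matching needs no irrepresentability condition, and it attains the minimax entrywise rate for sparse, well-conditioned truncated GGMs. That rate is governed by how closely the variables can be pressed against the boundary. It changes from logarithmic to polynomial at $r=2\sqrt{d-1}/d$.

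Our guarantees are for the corrected estimator, which requires an upper bound $R$ on the row sums. We treat $\boldsymbol\eta$ as a nuisance parameter and, unlike Yu et al. (2019), give no error bound for it. The diagonal of $\mathbf K$ is estimated only when $b=a$.

Three cases are not settled exactly. At the threshold itself, we have matching bounds only for $b=a\le1$ with $\max I>0$. Above the threshold, a logarithmic gap remains when $b\ne a$, and we have no polynomial lower bound when $a>1$.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Strict co-positivity gives $\boldsymbol y^\top\mathbf K\boldsymbol y\ge c_{\mathbf K}\sum_jy_j^2$ on the orthant for some $c_{\mathbf K}>0$. Since $\beta<2$, the density $p_0$ has Gaussian tails. The set $\mathcal T$ contains $w_k$, $w_k'$ and $U_k$, is closed under $w_k\partial_k$, and consists of polynomially bounded functions. All expectations in (4) are therefore finite.

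The two sides of (4) differ by the integral of $\partial_k(w_kgp_0)$. Let $\nu_k=\nu$ if $b>0$ and $\nu_k=(1+\eta_k)/a$ if $b=0$, so that $\nu_k>0$. With the other coordinates fixed, $w_kgp_0$ is $O(y_k^{\nu_k})$ at zero and vanishes at infinity. Fubini's theorem gives (4).

Taking $g=w_jf$ gives $\mathbb E\mathcal A_{jk}f=0$. Next apply (4) in coordinate $j$ to $g=Z_{jk}$. For $j\ne k$, this gives $\mathbb E[Z_{kj}Z_{jk}]=\kappa_{jk}\mathbb E[w_jw_k]$. For $j=k$, it gives

$$\mathbb EZ_{jj}^2=\mathbb E[w_j\partial_jZ_{jj}-w_j'Z_{jj}]=\mathbb E[w_j^2\partial_{jj}V+2w_j'^2-2w_jw_j''].$$

If $b=a$, then $\partial_{jj}V=\kappa_{jj}+(\nu-1)/y_j^2$, and so $\mathbb EG_{jj}=0$. ∎

### A.2 Proofs for Section 4.1

We first establish an expansion of the corrected estimator. Its constants depend only on $a$ and $M$.

**Lemma 10.** *Assume (7) and let $\tau>3$. Put $\epsilon=\sqrt{\tau\log m/n}$ and $H=R\sigma/\rho$. Let $s_j=\|w_j\|_{16}$ if $b=a$, and $s_j=1$ otherwise. Then $\|G_{jk}\|_4\le CR$ and $\|G_{jk}\|_{\psi_1}\le CH^2$. If $H\epsilon\le c$, then with probability at least $1-m^{3-\tau}$, all admissible pairs satisfy*

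$$\hat\omega_{jk}\ge\rho_j\rho_k/4,\qquad|\mathbb P_nG_{jk}|\le C(R\epsilon+H^2\epsilon^2), \tag{8}$$

$$\big|\hat\omega_{jk}(\tilde\kappa_{jk}-\kappa_{jk})+\mathbb P_nG_{jk}\big|\le CR\sigma\{(s_j+s_k)\epsilon+H\epsilon^2\}. \tag{9}$$

**Proof.** *Step 1: moments of the scores.* By (3) and the inequality $y^\beta\le(1+y)^2$, we have $w_k^2\partial_{kk}V\le M+\nu$. Also,

$$w_k\partial_kU_k=w_k'U_k+w_k^2\partial_{kk}V.$$

Let $\varphi$ be $1$ or $w_j^2$, so that $|w_k\partial_k\varphi|\le2\varphi$. For even $p\geq 2$, applying (4) to $g=\varphi U_k^{p-1}$ gives

$$\mathbb E[\varphi U_k^p]\le(p+2)\,\mathbb E[\varphi|U_k|^{p-1}]+(p-1)(M+\nu)\,\mathbb E[\varphi U_k^{p-2}].$$

By Hölder's inequality, $x=(\mathbb E[\varphi U_k^p]/\mathbb E\varphi)^{1/p}$ satisfies $x^2\le(p+2)x+Cp$, so $x\le Cp$. Hence, for all $p\ge1$,

$$\|Z_{jk}\|_p\le Cp,\qquad\mathbb E[w_j^2|Z_{jk}|^p]\le(Cp)^p\,\mathbb Ew_j^2. \tag{10}$$

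*Step 2: centered features.* Put $\bar F_{jl}=y_l-\mathbb EY_l$ for $l\ge1$. Put $\bar F_{j0}=y_j^{\beta-1}$ if $\beta<1$, and $\bar F_{j0}=y_j^{\beta-1}-(\mathbb EY_j)^{\beta-1}$ if $\beta>1$. In either case $|w_j\bar F_{j0}|\le1+|y_j-\mathbb EY_j|$. It follows that

$$\|w_j\bar F_{jl}\|_{\psi_2}\le C\sigma,\qquad\|w_j\bar F_{jl}\|_8\le C\sigma s_j,\qquad|w_jw_k\partial_k\bar F_{jl}|\le1,\qquad\|w_jw_k\partial_k\bar F_{jl}\|_4\le s_j.$$

By (3) and (7), $U_j=c_jw_j+\xi_j$ for a constant $c_j$ and a variable with $\|\xi_j\|_{\psi_2}\le CR\sigma$. Now $\mathbb EU_j=\mathbb Ew_j'\in[0,1]$ and $\mathbb Ew_j\ge3\rho_j/4$. Thus $|c_j|\le CH$, and $\|Z_{jk}\|_{\psi_2}\le CH$ for all $j,k$. Together with (10), this proves the moment bounds for $G_{jk}$ and gives

$$\|\mathcal A_{jk}\bar F_{jl}\|_4\le C\sigma s_j,\qquad\|\mathcal A_{jk}\bar F_{jl}\|_{\psi_1}\le C\sigma H.$$

*Step 3: concentration.* We apply Lemma 11 with $t=2\tau\log m$. Its part (b) gives the second bound in (8), as well as

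$$|\mathbb P_n\mathcal A_{jk}\bar F_{jl}|\le C\sigma(s_j\epsilon+H\epsilon^2),\qquad|w_j\bar F_{jl}|_n\le C\sigma(s_j+\epsilon). \tag{11}$$

Note that $\epsilon\le c\rho\le2c\|w_j\|_2$. Apply part (a) to $\mathcal A_{jk}1=w_jZ_{jk}$, using (10), and to $w_j^2\in[0,1]$. For $c$ small enough this gives

$$|\mathbb P_n\mathcal A_{jk}1|\le C\epsilon\|w_j\|_2,\qquad|w_j|_n\ge\|w_j\|_2/2. \tag{12}$$

The event $\{w_j\ge\rho_j,\ w_k\ge\rho_k\}$ has probability at least $1/2$. By part (a), its sample frequency is at least $1/4$, which gives the first bound in (8).

We have used at most $4m^3$ sample means. The total failure probability is at most $8m^{3-2\tau}\le m^{3-\tau}$.

*Step 4: the initial estimator.* Write $\Delta_j=\hat f_j-\partial_jV=v_*+\boldsymbol v^\top\bar{\boldsymbol F}_j$, where $v_*\in\mathbb R$ and $\|\boldsymbol v\|_1\le2R$. Let $D_j=|w_j\Delta_j|_n$. Since $\partial_jV$ is feasible in (5), comparing objective values gives

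$$\tfrac12D_j^2+\mathbb P_n\mathcal A_{jj}\Delta_j\le0. \tag{13}$$

The triangle inequality, (11) and (12) give $|v_*|\,\|w_j\|_2\le2D_j+CR\sigma(s_j+\epsilon)$. Set $\lambda_j=R\sigma(s_j\epsilon+H\epsilon^2)\ge\epsilon^2$. Using (11) and (12) again, we obtain for every $k$

$$|\mathbb P_n\mathcal A_{jk}\Delta_j|\le C\epsilon D_j+C\lambda_j.$$

Inserting the case $k=j$ into (13) gives $D_j^2\le C\lambda_j$. Hence $|\mathbb P_n\mathcal A_{jk}\Delta_j|\le C\lambda_j$ for every $k$.

*Step 5: the correction.* We have $\hat Z_{jk}=Z_{jk}+w_k\Delta_k$. For admissible pairs, $\partial_k\Delta_j=\hat\theta_{jk}-\kappa_{jk}$, so

$$w_j\Delta_jZ_{jk}=\mathcal A_{jk}\Delta_j+(\hat\theta_{jk}-\kappa_{jk})w_jw_k.$$

Expanding the product in (6) therefore yields the exact identity

$$\hat\omega_{jk}(\kappa_{jk}-\tilde\kappa_{jk})=\mathbb P_n\big[G_{jk}+\mathcal A_{jk}\Delta_j+\mathcal A_{kj}\Delta_k+w_jw_k\Delta_j\Delta_k\big]. \tag{14}$$

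The last term contributes at most $D_jD_k\le C(\lambda_j+\lambda_k)$ in absolute value. This proves (9). ∎

**Proof of Theorem 3.** For $C$ large, the condition on $n$ gives $R\sigma\epsilon\le c\rho^2$. Then $H\epsilon\le c$ and $H^2\epsilon^2\le R\sigma\epsilon$. By (8) and (9),

$$\hat\omega_{jk}|\tilde\kappa_{jk}-\kappa_{jk}|\le CR\sigma\epsilon\le\lambda.$$

Thresholding thus sets every null entry to zero, and it moves any entry by at most $\lambda/\hat\omega_{jk}$. Since $\hat\omega_{jk}\ge\rho_j\rho_k/4$, part (a) follows. Part (b) is a consequence of (a). ∎

**Proof of Proposition 4.** Let $Q_j$ be the lower quartile of $Y_j$, so that $\rho_j^{-1}=1+Q_j^{-1}$.

(a) Put $\Xi=\sum_{l\ne j}\max(\kappa_{jl},0)Y_l$ and $y_0=1/(1+\Xi)$. Given the other coordinates, $Y_j$ has density proportional to $y^{\nu_j-1}e^{\psi(y)}$, with $\nu_j$ as in Section A.1 and

$$\psi(y)=-\tfrac12\kappa_{jj}y^2-y\sum_{l\ne j}\kappa_{jl}Y_l+\zeta_jy^\beta/\beta.$$

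The last term is omitted if $b=0$. For $0<y\le y'\le y_0$, we have $\psi(y)\le\psi(y')+C$. Rescaling the variable of integration by $u\in(0,1)$ gives

$$\mathbb P(Y_j\le uy_0\mid\boldsymbol Y_{-j})\le e^Cu^{\nu_j}.$$

Choose a constant $u$ that makes this at most $1/8$. Since $\mathbb P(\Xi>8\mathbb E\Xi)\le1/8$, we get $Q_j\ge u/(1+8\mathbb E\Xi)$.

(b) Here $\nu\ge1$, so $p_0$ is $e^{-\boldsymbol y^\top\mathbf K\boldsymbol y/2}$ times a log-concave function. Lemma 12(a) gives the bound on $\sigma$ and shows that $y\mapsto\mathbb P(Y_j>y)$ is log-concave. This function equals $1$ at zero and $3/4$ at $Q_j$. Therefore $\mathbb P(Y_j>xQ_j)\le(3/4)^x$ for $x\ge1$, and $\|Y_j\|_{16}\le CQ_j$.

It follows that $\|w_j\|_{16}\le C\min(1,Q_j)$ and $\|Y_j-\mathbb EY_j\|_4\le C\min(\sigma,Q_j)$. Finally, $\min(1,Q_j)\le2\rho_j$. ∎

### A.3 Proofs for Section 4.2

**Proof of Proposition 7.** Applying (4) in coordinate $j$ to $(1+y_j)g$ gives, for every polynomial $g$,

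$$\mathbb E\big[g\{Y_j(\mathbf K\boldsymbol Y)_j-\nu-\zeta_jY_j^\beta\}\big]=\mathbb E[Y_j\partial_jg]. \tag{15}$$

We will sum these identities with weights that decay away from $S$.

*Step 1: layers.* Discard the connected components that do not meet $S$. Let $\ell(j)$ be the graph distance from $j$ to $S$. Write $\mathbf K=\mathbf B+\mathbf O$, where $\mathbf B$ holds the entries with $\ell(j)=\ell(k)$ and $\mathbf O$ holds those between consecutive layers.

Conjugation by $\operatorname{diag}((-1)^{\ell(j)})$ turns $\mathbf B+\mathbf O$ into $\mathbf B-\mathbf O$. Both matrices therefore have their eigenvalues in $[1-r,1+r]$, and

$$\mathbf B\succeq(1-r)\mathbf I,\qquad\mathbf B+\frac{\mathbf O}r=\frac{1+r}{2r}(\mathbf B+\mathbf O)-\frac{1-r}{2r}(\mathbf B-\mathbf O)\succeq0. \tag{16}$$

*Step 2: weights.* Let $L=\lceil\log(m/|S|)/\log(d-1)\rceil$ and

$$\alpha_\ell=\frac{1-r}{12}\Big\{\frac1{(1+\ell)^2}+\frac1{(1+|L-\ell|)^2}+\frac{1_{\{\ell\le L\}}}{L+1}\Big\},\qquad \ell\ge0.$$

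Then $\alpha_\ell\le(1-r)/4$ and $\sum_\ell\alpha_\ell\le(1-r)/2$. Define $\vartheta_\ell>0$ by

$$\cosh\vartheta_\ell=e^{-\alpha_\ell-\alpha_{\ell+1}}/r\ \ge\ r^{-1/2}.$$

We have $\cosh\log(1/q)=1/r$, $(\log\cosh)'=\tanh$, and $\tanh\vartheta_\ell\ge\sqrt{1-r}$. Hence

$$0\le\log(1/q)-\vartheta_\ell\le(\alpha_\ell+\alpha_{\ell+1})/\sqrt{1-r}.$$

The weights $\pi_\ell=\exp(-\sum_{i<\ell}\vartheta_i)$ thus satisfy $\pi_0=1$ and $\pi_\ell\le e\,q^\ell$.

Let $z_j=\pi_{\ell(j)}y_j$ and $\mathbf D=\operatorname{diag}(e^{-\alpha_{\ell(j)}})$. By the symmetry of $\mathbf K$ and the choice of $\vartheta_\ell$,

$$\begin{aligned}\sum_j\pi_{\ell(j)}^2y_j(\mathbf K\boldsymbol y)_j&=\sum_{j,k}\kappa_{jk}z_jz_k\cdot\frac12\Big(\frac{\pi_{\ell(j)}}{\pi_{\ell(k)}}+\frac{\pi_{\ell(k)}}{\pi_{\ell(j)}}\Big)\\&=\boldsymbol z^\top\mathbf D(\mathbf B+\mathbf O/r)\mathbf D\boldsymbol z+\boldsymbol z^\top(\mathbf B-\mathbf{DBD})\boldsymbol z\ \ge\ (1-r)\sum_j\alpha_{\ell(j)}z_j^2.\end{aligned}$$

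The last step uses (16), the fact that $\mathbf D$ is scalar on each block of $\mathbf B$, and $1-e^{-2\alpha_\ell}\ge\alpha_\ell$.

Let $\chi=\beta/(2-\beta)$. Young's inequality gives $\nu+\zeta_jy^\beta\le\frac12(1-r)\alpha_\ell y^2+C\alpha_\ell^{-\chi}$. Since $\alpha_0\ge(1-r)/12$, we conclude that

$$\frac{(1-r)^2}{24}\sum_{j\in S}y_j^2\le\sum_j\pi_{\ell(j)}^2\{y_j(\mathbf K\boldsymbol y)_j-\nu-\zeta_jy_j^\beta\}+C\sum_jq^{2\ell(j)}\alpha_{\ell(j)}^{-\chi}. \tag{17}$$

*Step 3: summation.* Layer $\ell$ has at most $2|S|(d-1)^{\min(\ell,L)}$ nodes. The last sum in (17) is therefore at most $2|S|$ times

$$\sum_{\ell\le L}\Lambda^\ell\alpha_\ell^{-\chi}+\Lambda^L\sum_{\ell>L}q^{2(\ell-L)}\alpha_\ell^{-\chi}.$$

The second part is at most $C\Lambda^L$. For the first part we keep one of the three terms in $\alpha_\ell$:

- If $\Lambda<1$, it is at most $C\sum_{\ell\ge0}\Lambda^\ell(1+\ell)^{2\chi}$.
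- If $\Lambda=1$, it is at most $C(L+1)^{1+\chi}$.
- If $\Lambda>1$, it is at most $C\Lambda^L\sum_{i\ge0}\Lambda^{-i}(1+i)^{2\chi}$.

In each case the last sum in (17) is at most $C|S|\Phi(m/|S|)$. Taking expectations and using (15) with $g=1$ proves the first claim.

For the second, take $S=\{o\}$, multiply (17) by $y_o^{2p}$ for an integer $p\ge0$, and use (15) with $g=y_o^{2p}$. This gives

$$\mathbb EY_o^{2p+2}\le C\{p+\Phi(m)\}\,\mathbb EY_o^{2p}.$$

By induction, $\|Y_o\|_{2p}^2\le Cp\,\Phi(m)$ for $p\ge1$.

If $\Lambda\le\Lambda_0<1$, then $r\le2\sqrt2/3$ and $q^2\le1/2$. All constants above are then uniform in $(d,r)$. ∎

**Proof of Theorem 8(a).** By Propositions 4 and 7, we have $\sigma\le C$, $s_j\le C\rho_j$ and $\rho^{-2}\le C\Phi(m)$. If $\Lambda\le1$, then $\Phi(m)^2\log m\le CN_m$, because $\beta=1$. The claim follows from Theorem 3 with $\tau=4$.

For $\Lambda>1$, this argument would lose a factor $\sqrt{\log m}$. We remove it by showing that few $\rho_j$ are very small. Label the nodes so that $\rho_1\le\dots\le\rho_m$. Let $S$ consist of $1,\dots,j$ and their neighbors, so that $j\le|S|\le(d+1)j$. Propositions 4(a) and 7 give

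$$j\rho_j^{-2}\le\sum_{i\le j}\rho_i^{-2}\le C\Big(j+\sum_{l\in S}\mathbb EY_l^2\Big)\le Cj(m/j)^\gamma.$$

Thus $1/(\rho_j\rho_k)\le Cm^\gamma(jk)^{-\gamma/2}$.

Let $n\ge m^{2\gamma}$ and $\tau=4$. Since $H\le Cm^{\gamma/2}$, the condition $H\epsilon\le c$ of Lemma 10 holds for large $m$. Apply Lemma 11(b) to $G_{jk}$ with $t_{jk}=\log(12/\delta)+2\log(jk)$. Except with probability $\sum_{j,k}2e^{-t_{jk}}\le\delta/2$, all pairs satisfy

$$|\mathbb P_nG_{jk}|\le C\big(\sqrt{t_{jk}/n}+m^\gamma t_{jk}/n\big)\le Ct_{jk}/\sqrt n.$$

The event of Lemma 10 fails with probability at most $1/m\le\delta/2$. When both events hold,

$$|\tilde\kappa_{jk}-\kappa_{jk}|\le\frac{Ct_{jk}}{\rho_j\rho_k\sqrt n}+C\Big(\frac\epsilon\rho+\frac{\epsilon^2}{\rho^3}\Big)\le\frac{Cm^\gamma}{\sqrt n}\Big\{\frac{t_{jk}}{(jk)^{\gamma/2}}+\frac{\log m}{m^{\gamma/2}}\Big\}.$$

The expression in braces is bounded uniformly in $j$, $k$ and $m$. ∎

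**Proof of Theorem 8(b).** The claim about $\mathbf K$ follows from the claim about the graph by thresholding at $\kappa/2$.

*Step 1: construction.* All diagonal entries of $\mathbf K$ equal 1. Take a complete $(d-1)$-ary tree of depth $L\ge1$ with root $o$, and give every edge the entry $-\kappa_*$. Attach a further node $j$ with $\kappa_{oj}=+\kappa_*$.

Set $\zeta_j=0$, and give the tree nodes a common value $\zeta\ge0$. We take $\zeta=0$ unless $\Lambda=1$, in which case we take $\zeta=\max I/\sqrt a>0$.

A *block* consists of two copies of this structure, whose extra nodes we call $j$ and $k$. It has at most $4(d-1)^L$ nodes. The block is *null* if $\kappa_{jk}=0$ and *active* if $\kappa_{jk}=\kappa$. We use $J$ disjoint blocks. The remaining nodes are isolated and have $\eta_l=0$.

The graph is a forest of degree at most $d$. Orient each component away from a leaf, so that every node has at most $d-1$ children. For a parent $l$ and child $i$, use

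$$2|z_lz_i|\le z_l^2/\sqrt{d-1}+\sqrt{d-1}\,z_i^2.$$

Summing over edges shows that $\mathbf K-\mathbf I$ has spectral norm at most $2\kappa_*\sqrt{d-1}=r$. All these models therefore lie in $\mathcal M_\kappa$.

*Step 2: the extra node.* In this step and the next, expectations refer to a null block. Given $Y_o$, the density of $Y_j$ is proportional to $y^{\nu-1}e^{-y^2/2-\kappa_*Y_oy}$. Dropping either exponential factor and using Lemma 12(b) gives

$$\mathbb E[Y_j^2\mid Y_o]\le\min\Big\{\nu,\ \frac{\nu(\nu+1)}{\kappa_*^2Y_o^2}\Big\}. \tag{18}$$

*Step 3: the root.* This step uses $\nu\ge1$. Given all other variables, a tree node $l$ has density proportional to

$$y^{\nu-1}1_{\{y>0\}}e^{-(y-\mu_l)^2/2},\qquad\mu_l=\zeta-\sum_{i\ne l}\kappa_{li}Y_i.$$

Comparison with $N(\mu_l,1)$ by Lemma 12(b) shows that its conditional mean is at least $\mu_l$. At a leaf $\mu_l\ge0$, and comparison with the half-normal law shows that the mean is at least $1/2$.

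Let $u_\ell$ be the common mean at depth $\ell$, and let $u_{-1}=-\mathbb EY_j\ge-\sqrt\nu$. Then $u_L\ge1/2$ and

$$u_\ell\ge\kappa_*u_{\ell-1}+\kappa_*(d-1)u_{\ell+1}+\zeta,\qquad0\le\ell<L.$$

Put $v_\ell=(d-1)^{\ell/2}u_\ell$ and $x_\ell=v_\ell-qv_{\ell+1}$. Multiply the last inequality by $(1+q^2)(d-1)^{\ell/2}$ and use $(1+q^2)r/2=q$. This gives $x_\ell\ge qx_{\ell-1}+\zeta(d-1)^{\ell/2}$, and hence

$$x_\ell\ge q^{\ell+1}x_{-1}+\zeta(d-1)^{\ell/2},\qquad x_{-1}\ge-(\sqrt\nu+u_0).$$

Summing with weights $q^\ell$, we find

$$u_0-\Lambda^{L/2}u_L=\sum_{\ell=0}^{L-1}q^\ell x_\ell\ge-\frac{q(\sqrt\nu+u_0)}{1-q^2}+\zeta\sum_{\ell=0}^{L-1}\Lambda^{\ell/2}.$$

Therefore

$$1+u_0\ge c\Big(\Lambda^{L/2}+\zeta\sum_{\ell=0}^{L-1}\Lambda^{\ell/2}\Big). \tag{19}$$

By Lemma 12(a), $\operatorname{var}(Y_o)\le1/(1-r)$, so $\mathbb P(Y_o<u_0/2)\le C/u_0^2$. Together with (18), this yields

$$\mathbb EY_j^2\le C(1+u_0)^{-2}. \tag{20}$$

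*Step 4: choice of $L$ and $J$.* Write $\mathcal I=(\mathbb EY_j^2)^2$.

- If $\Lambda<1$, take $L=1$ and $J=\lfloor m/(4(d-1))\rfloor$. By (18), $\mathcal I\le\nu^2$.
- If $\Lambda=1$, take the largest $L$ with $4(d-1)^L\le\sqrt m$, and $J=\lfloor\sqrt m\rfloor$. By (19) and (20), $\mathcal I\le C\log^{-4}m$.
- If $\Lambda>1$, take the largest $L$ with $4(d-1)^L\le m$, and $J=1$. By (19) and (20), $\mathcal I\le C\Lambda^{-2L}\le Cm^{-2\gamma}$.

In each case $\log(1+J/4)/\mathcal I\ge cN_m$ for large $m$.

*Step 5: testing.* The likelihood ratio of an active block to a null block is $e^{-\kappa Y_jY_k}/\mathbb Ee^{-\kappa Y_jY_k}$. In a null block, $Y_j$ and $Y_k$ are i.i.d. Using $|1-e^{-x}|\le x$ for $x\ge0$ and Jensen's inequality, the variance of this ratio is at most

$$\kappa^2\,\mathbb E[Y_j^2Y_k^2]\,e^{2\kappa\mathbb E[Y_jY_k]}\le e^{2\nu}\kappa^2\mathcal I.$$

Let $P_0$ be the law of the sample when all blocks are null. Let $\bar P$ be its law when one uniformly chosen block is active. The $J$ blockwise likelihood ratios are independent under $P_0$. The chi-square divergence of $\bar P$ from $P_0$ is therefore at most

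$$\{\exp(ne^{2\nu}\kappa^2\mathcal I)-1\}/J.$$

This is at most $1/4$ if $n\le cN_m/\kappa^2$ with $c$ small. The total variation distance is then at most $1/4$, so the two error probabilities of any test sum to at least $3/4$. A graph estimator yields such a test. It must therefore fail with probability at least $3/8$ under one of the $J+1$ models. ∎

### A.4 Proof of Theorem 9

For $\Lambda\ne1$, the models in the preceding proof are centered, so they belong to $\mathcal M_\kappa$ for every $b$. For $\Lambda<1$, Step 3 was not used, so $a$ is also arbitrary. This proves both lower bounds.

(a) Here $r\sqrt{d+1}<2$, so $M$ and $R$ are bounded uniformly in $d$. By Propositions 7 and 4(a), the same holds for $\sigma$ and $1/\rho$. Theorem 3 gives the claim.

(b) Let $B=m^{\gamma/2}$ and $\epsilon=\sqrt{\log m/n}$, so that $B^2\epsilon\le c$. Let $\boldsymbol\phi_j=(1,\boldsymbol F_j)$. Propositions 7 and 4(a) give

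$$\|w_j\phi_{jl}\|_{\psi_2}+\|Z_{jk}\|_{\psi_2}+\rho^{-1}\le CB.$$

The bounds (10) still hold. So do (13) and (14), because $\partial_jV$ is feasible for the sparse variant.

We will apply Lemma 11 to $m^{O(d)}$ variables with $t=C(d)\log m$, so that the total failure probability is at most $1/m$. First, it gives

$$\hat\omega_{jk}\ge cB^{-2},\qquad|\mathbb P_nG_{jk}|\le C\epsilon,\qquad|\mathbb P_n\mathcal A_{jj}\phi_{jl}|\le C,\qquad|(\mathbb P_n-\mathbb E)[w_j^2\phi_{jl}\phi_{jl'}]|\le C.$$

The coefficient vector of $\Delta_j$ has $\ell_1$ norm at most $2R$. The third bound and (13) give $|w_j\Delta_j|_n\le C$. By the fourth bound, this coefficient vector lies in one of the deterministic sets

$$\mathcal B_{j,S}=\{\boldsymbol v\in\mathbb R^S:\ \|\boldsymbol v\|_1\le2R,\ \|w_j\boldsymbol v^\top\boldsymbol\phi_j\|_2\le C\},\qquad|S|\le2d+4.$$

Each such set is the unit ball of a norm. It has a $1/2$-net in that norm with at most $5^{2d+4}$ points. The absolute value of a linear functional on the ball is at most twice its maximum on the net.

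Fix a net point $\boldsymbol v$. Put $W=w_j\boldsymbol v^\top\boldsymbol\phi_j$, $Z=Z_{jk}$ and $s=2+\log m$. Since $\|W\|_2\le C$ and $\|W\|_4\le C\sqrt m$, interpolation gives

$$\|W^2\|_{s/(s-1)}\le\|W^2\|_1^{1-2/s}\|W^2\|_2^{2/s}\le C.$$

For integers $p\ge2$, Hölder's inequality and (10) then give

$$\mathbb E|WZ|^p\le C\,\|Z^2\|_{2s}\,\big\||WZ|^{p-2}\big\|_{2s}\le p!\,Cs^2(CsB^2)^{p-2}.$$

The variable $\mathcal A_{jk}(\boldsymbol v^\top\boldsymbol\phi_j)$ has mean zero and differs from $WZ$ by at most $2R$. By Lemma 11(a), its sample mean is at most $Cs(\epsilon+B^2\epsilon^2)\le Cs\epsilon$ in absolute value.

Passing from the nets to the balls gives $|\mathbb P_n\mathcal A_{jk}\Delta_j|\le Cs\epsilon$ for all $j,k$. Then (13) gives $|w_j\Delta_j|_n^2\le Cs\epsilon$. Finally, (14) gives $|\tilde\kappa_{jk}-\kappa_{jk}|\le CB^2s\epsilon$, as claimed. ∎

## Appendix B. Auxiliary Lemmas

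We repeatedly use $\|\xi\xi'\|_{\psi_1}\le2\|\xi\|_{\psi_2}\|\xi'\|_{\psi_2}$, which follows from the Cauchy–Schwarz inequality.

**Lemma 11.** *For $t>0$, each of the following bounds holds with probability at least $1-2e^{-t}$.*

*(a) If $\mathbb E|\xi|^p\le\frac12p!\,vA^{p-2}$ for all integers $p\ge2$, then $|\mathbb P_n\xi-\mathbb E\xi|\le\sqrt{2vt/n}+At/n$.*

*(b) With a universal $C$, $|\mathbb P_n\xi-\mathbb E\xi|\le C\big(\|\xi\|_4\sqrt{t/n}+\|\xi\|_{\psi_1}t/n\big)$.*

**Proof.** Part (a) is Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10). Part (b) follows from (a), since

$$\mathbb E|\xi|^p\le\|\xi\|_4^2\,(\mathbb E|\xi|^{2p-4})^{1/2}\le\|\xi\|_4^2\,(p-2)!\,(2e\|\xi\|_{\psi_1})^{p-2}.\qquad∎$$

**Lemma 12.** *(a) Suppose $\boldsymbol Y$ has density $e^{-\boldsymbol y^\top\mathbf K\boldsymbol y/2}$ times a log-concave function, with $\mathbf K$ positive definite. For $p\ge1$, $\mathbb E|Y_j-\mathbb EY_j|^p$ is at most the $p$-th absolute moment of $N(0,(\mathbf K^{-1})_{jj})$. Moreover, $y\mapsto\mathbb P(Y_j>y)$ is log-concave.*

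*(b) If the ratio $f_1/f_2$ of two densities on an interval is non-decreasing, then every non-decreasing function has at least as large a mean under $f_1$ as under $f_2$.*

**Proof.** The moment bound is Theorem 5.1 of Brascamp and Lieb (1976). Log-concavity follows from Prékopa's theorem that marginals of log-concave functions are log-concave, which is also proved there. Part (b) holds because two non-decreasing functions have non-negative covariance under $f_2$. ∎
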